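\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}_{\mathcal{L}}}
\newcommand{\head}[1]{\par\medskip\noindent #1}

\title{Logarithmic Bias and an Arcsine Limit in\\ Bernstein Transformed Tail Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Models which compose a generalized Pareto distribution with a nonparametric transformation are meant to describe the bulk and the tail of a sample together. Tencaliec et al. (2020) fit them by alternating between a Bernstein polynomial estimate of the transformation and an update of the tail parameters. Beirlant et al. (2018) applied a likelihood version of this scheme to peaks over thresholds in order to reduce bias, and left open what it estimates.

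We determine the limit behaviour of the fixed points of two such algorithms. We consider $k$ observations from a smooth density with extreme value index $\xi>0$ which is positive at the threshold, Bernstein degrees $k^a$ with $0<a<1$, and compact parameter sets on which the shape is below $\xi/a$. When the update is a maximum likelihood refit to back-transformed data, the fixed points are consistent for $\xi$ whatever the shape of the bulk, with an error $O_p(1/\log k)$. For absolute Student data this order is exact, and the relative error of extreme tail probabilities does not vanish. When the update maximizes the likelihood of the transformed model, there is a phase transition at $a=2/3$. Above it the fixed points solve a projection problem for the arcsine law, and over high thresholds they are inconsistent: with a Pareto kernel they converge to $\xi\max(1/a-1/2,\,1/\log 4)$. For the Pareto kernel in the consistent range we also obtain the asymptotic bias, variance and normality over high thresholds, under a second order condition.
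\end{abstract}

\section{Introduction}

For a distribution with extreme value index (EVI) $\xi>0$, the rescaled peaks over a threshold (POT) are approximately distributed according to a generalized Pareto distribution (GPD),
\[
\bar H_\theta(y)=(1+\tau y)^{-1/\gamma},\qquad y\ge0,\quad\theta=(\gamma,\tau),
\]
with $\gamma=\xi$. The approximation is accurate only at high thresholds, where data are scarce. To be able to use lower thresholds, or none, Papastathopoulos and Tawn (2013) and Naveau et al. (2016) introduced survival functions of the form
\[
(\mathcal T):\qquad \bar F(y)=G\big(\bar H_\theta(y)\big),
\]
where $G$ is a distribution function on $[0,1]$ with $0<G'(0)<\infty$. The transformation $G$ describes the bulk, and the condition at $0$ ensures that $\gamma$ is the EVI.

Tencaliec et al. (2020) left $G$ unspecified. Given $\theta$, they estimate it by the Bernstein polynomial of degree $m$ of an empirical distribution function (Vitale, 1975; Babu et al., 2002). They then update $\theta$ and repeat. The scheme was designed for rainfall and has been carried over to survival data by Janotti et al. (2026). Beirlant et al. (2018) combined it with a likelihood update and applied it to the top $k$ observations with $m=k^a$. They used the result both as a bias reduced estimator of $\xi$ and as a nonparametric substitute for the second order term in the extended Pareto model of Beirlant et al. (2009). They noted that the bias and mean squared error of such estimators were unknown, and their limit theorem takes the consistency of the estimated second order term as a hypothesis. Tokdar et al. (2022) obtained posterior contraction rates in model $(\mathcal T)$ for a Gaussian process prior. We know of no consistency result, positive or negative, for the Bernstein algorithms.

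The difficulty is that every $\theta$ fits the data exactly once $G$ is chosen as the distribution function of $\bar H_\theta(Y)$. A wrong $\gamma$ shows only in the behaviour of $G$ at $0$. The population estimating equations therefore vanish identically, and the fixed points are decided by the errors of the smoother.

\medskip
In this paper we compute these errors. With $r=\gamma/\xi$, three terms compete:
\begin{itemize}
\item a boundary term, of order $m^{-r}$ up to a logarithm, which carries the information on the tail;
\item a bulk term of order $1/m$;
\item for the likelihood update only, an overfitting term of order $\sqrt m/k$.
\end{itemize}
Balancing the first two gives $r-1$ of order $1/\log m$. The third exceeds the second when $a>2/3$, and it then moves the limit away from $\xi$. Overfitting biases of this kind are known for regular semiparametric estimators (Cattaneo and Jansson, 2018), where they shift the limit law. Here they change the probability limit, and they turn out to be the gradient of a Kullback--Leibler divergence from the arcsine law.

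For smooth heavy-tailed densities, and for fixed points in the parameter range described in Section 2, the consequences are as follows. The back-transformation algorithm with a maximum likelihood refit is consistent. At a fixed threshold its error is, apart from an explicit cancellation, of exact order $1/\log k$, although polynomial rates are available. The likelihood algorithm with $a>2/3$ underestimates $\xi$ by a fixed factor over high thresholds, and does so even for exact GPD data. With $a<2/3$ and a fixed threshold it is inconsistent for some bulks. Finally, with a Pareto kernel and high thresholds, the consistent versions do reduce the second order bias, by a factor of order $\log m$. This is enough to estimate the second order term consistently.

In the next section we describe the algorithms and the assumptions. The asymptotic results are given in Section 3 and illustrated in Section 4. All proofs are in the Appendix.

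\section{Transformed GPD models and their fitting}

Let $Y_1,\dots,Y_k$ be independent with density $f_k$ on $[0,\infty)$, and put $S_k(y)=\log\{(1+y)^{1+1/\xi}f_k(y)\}$, where $\xi>0$. We assume that $S_k$ is twice continuously differentiable on $[0,\infty)$ and that, for some $C,\epsilon>0$,
\[
(\mathcal S):\quad |S_k^{(j)}(y)|\le C(1+y)^{-j-\epsilon}\ \ (j=1,2),\qquad S_k,\,S_k',\,S_k''\ \text{converge locally uniformly.}
\]
The limit density is denoted by $f$. Two situations are covered.
\begin{enumerate}
\item[(1)] {\bf Fixed threshold.} Here $f_k=f$. This includes fitting the whole sample. Apart from smoothness and positivity, the bulk is arbitrary.
\item[(2)] {\bf High threshold.} Here $Y_j=X_{n-j+1,n}/X_{n-k,n}-1$ with $k\to\infty$ and $k/n\to0$. The $X_i$ are independent with a density $f_X$ which is eventually twice continuously differentiable and satisfies, for some $\rho<0$,
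\[
(\mathcal H):\quad \frac{d^j}{dx^j}\log\{x^{1+1/\xi}f_X(x)\}=O(x^{\rho/\xi-j}),\qquad j=1,2,\quad x\to\infty .
\]
Given $X_{n-k,n}$, the $Y_j$ are an ordered independent sample. Condition $(\mathcal S)$ holds along every sequence of thresholds tending to infinity, and $f$ is the density of $\bar H_{(\xi,1)}$.
\end{enumerate}
Throughout $m=\lfloor k^a\rfloor$ with $0<a<1$, and $B_mG(u)=\sum_{j=0}^mG(j/m)\binom mju^j(1-u)^{m-j}$.

\head{{\it Algorithm.}} Starting from some $\theta$, repeat the following steps.
\begin{enumerate}
\item[(i)] Let $\hat G$ be the empirical distribution function of $Z_j=\bar H_\theta(Y_j)$, $j=1,\dots,k$. Put $\hat G^{(m)}=B_m\hat G$, with derivative $\hat g$.
\item[(ii)] Update $\theta$ by one of two rules.
\begin{itemize}
\item[$(\LL)$] {\it Likelihood update.} Maximize $\sum_j\log\{\hat g(\bar H_{\theta'}(Y_j))\,|\bar H_{\theta'}'(Y_j)|\}$ over $\theta'$.
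\item[$(\RR)$] {\it Refit update.} Fit a GPD by maximum likelihood to the values $\bar H_\theta^{-1}(\hat G^{(m)}(Z_j))$.
\end{itemize}
\end{enumerate}
Rule $(\LL)$ is algorithm $(A_{\mathcal T})$ of Beirlant et al. (2018), with the likelihood evaluated at the excesses. Rule $(\RR)$ is the back-transformation step of Tencaliec et al. (2020), with a maximum likelihood refit as in Janotti et al. (2026). In the {\it GP version} both parameters are updated, and the result does not depend on the scaling of the excesses. In the {\it Pareto version} $\tau=1$ is fixed, and all conditions with index $2$ below are to be omitted.

Put $v_1(u)=u\log u$ and $v_2(u)=u(1-u^\gamma)$. Since $\partial_\gamma Z_j=-v_1(Z_j)/\gamma$ and $\partial_\tau Z_j=-v_2(Z_j)/(\gamma\tau)$, a fixed point is a zero of $\Psi=(\Psi_1,\Psi_2)$, where
\[
(\LL):\ \Psi_i(\theta)=\frac1k\sum_{j=1}^k\Big(v_i'+v_i\frac{\hat g'}{\hat g}\Big)(Z_j),\qquad
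(\RR):\ \Psi_i(\theta)=\frac1k\sum_{j=1}^kv_i'\big(\hat G^{(m)}(Z_j)\big).
\]
The function $\Psi$ jumps when some $Z_j$ crosses a multiple of $1/m$. We therefore call $\hat\theta=(\hat\xi,\hat\tau)$ a {\it solution} if $0$ lies in the closed convex hull of $\Psi(V)$ for every neighbourhood $V$ of $\hat\theta$. Every fixed point is a solution. So is every limit of the iterates, because $\hat G^{(m)}$ takes only finitely many values.

We fix a compact set $\Theta\subset\{0<\gamma<\xi/a,\ \tau>0\}$. The upper bound on $\gamma$ is intrinsic to the model: for $\gamma>\xi/a$, with probability tending to one no $Z_j$ falls below $1/m$, so that $\hat g(0)=0$ and the fit violates $(\mathcal T)$. {\it Statements on $\hat\theta$ hold uniformly over all solutions in $\Theta$}, and are void if there is none. We write $r=\gamma/\xi$ and $\hat r=\hat\xi/\xi$.

For $b>a$ let $y_k$ satisfy $\mathbb P(Y>y_k)=p=k^{-b}$, where $Y$ has density $f_k$. The estimator of this tail probability is $\hat p=\hat G^{(m)}(\bar H_{\hat\theta}(y_k))$. The value $b=1$ corresponds to the level of the sample maximum.

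\section{Asymptotics under model $(\mathcal T)$}

Let $G$ and $g$ be the distribution function and density of $\bar H_\theta(Y)$ when $Y$ has density $f$. Then $g(u)\sim A(\theta)u^{r-1}$ as $u\downarrow0$, with $A(\theta)>0$. Put
\[
w(u)=u(1-u),\qquad s_i=\frac{(v_ig)'}g,\qquad \zeta_i=\begin{cases}s_i&\text{under }(\LL),\\ v_i'(G)&\text{under }(\RR).\end{cases}
\]
The effect of the bulk is described, for $r\ge1$, by
\[
J_1(\theta)=g(0)+\int_0^1w\,\zeta_1'\,g'\,du,\qquad J_2(\theta)=\int_0^1w\,\zeta_2'\,g'\,du .
\]
The effect of overfitting is described by the arcsine density $\mu=1/(\pi\sqrt w)$ and the divergence $D(\theta)=\int\mu\log(\mu/g)\,du$. Its scaled derivatives are
\[
D_1=\gamma\,\partial_\gamma D=-\int_0^1s_1\mu\,du,\qquad D_2=\gamma\tau\,\partial_\tau D=-\int_0^1s_2\mu\,du .
\]
We speak of the {\it logarithmic regime} for $(\RR)$ with any $a$ and for $(\LL)$ with $a<2/3$. We speak of the {\it arcsine regime} for $(\LL)$ with $a>2/3$, and then put $r_a=1/a-1/2<1$.

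\head{{\bf Theorem 1}} {\it Assume $(\mathcal S)$.
\begin{enumerate}
\item[i.] In the logarithmic regime let $\ZZ=\{\theta\in\Theta:\ r\ge1,\ J_1\ge0,\ (r-1)J_1=0,\ J_2=0\}$. Then
\[
\inf_{\theta\in\ZZ}\Big\{|\hat\theta-\theta|+\Big|m^{1-\hat r}-\frac{J_1(\theta)}{A(\theta)}\Big|\Big\}\to_p0 .
\]
A solution exists with probability tending to one if $J_1>0$ on a segment $\{\xi\}\times[\tau_1,\tau_2]$ interior to $\Theta$ and $J_2(\xi,\tau_1)J_2(\xi,\tau_2)<0$. In the Pareto version it suffices that $\xi$ is interior to $\Theta$ and $J_1(\xi)>0$.
\item[ii.] In the arcsine regime let $\ZZ=\{\theta\in\Theta:\ r\ge r_a,\ D_1\ge0,\ (r-r_a)D_1=0,\ D_2=0\}$. Then the distance from $\hat\theta$ to $\ZZ$ tends to $0$ in probability.
\end{enumerate}
In both cases, if $\ZZ$ is empty then with probability tending to one there is no solution in $\Theta$.}

\head{{\bf Remark 1.}} The conditions in part ii are the Karush--Kuhn--Tucker conditions for
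\[
\text{minimize }\ D(\theta)\quad\text{subject to}\quad\gamma\ge(1/a-1/2)\,\xi .
\]
Thus the algorithm tries to make the transformed data arcsine distributed, and the true EVI acts only through a constraint which is inactive at $\gamma=\xi$.

\medskip
For the refit update the bulk can never prevent consistency.

\head{{\bf Theorem 2}} {\it Assume $(\mathcal S)$ and consider $(\RR)$ with any $a\in(0,1)$.
\begin{enumerate}
\item[i.] For $r\ge1$, with $q=ug/G$,
\begin{equation}\label{pos}
J_1(\theta)=\frac12\int_0^1\frac{G}{u^2}\big\{(1-u)(q-1)^2(q+1)+u(q^2+1)\big\}du>0 .
\end{equation}
Consequently $\hat\xi-\xi=O_p(1/\log k)$.
\item[ii.] If $J_1/A$ has the same value $\lambda$ at all points of $\ZZ$, then for $b>a$
\[
(\hat\xi-\xi)\log m\to_p-\xi\log\lambda,\qquad \hat p/p\to_p\lambda^{1-b/a}.
\]
\item[iii.] Suppose that at each $\theta\in\Theta$ with $\gamma=\xi$ the density $g$ is not constant, and that $g'$ changes sign at most once (GP version) or not at all (Pareto version). Then for each $b>a$ there is $c>0$ such that, with probability tending to one,
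\[
|\hat\xi-\xi|\ge c/\log k\qquad\text{and}\qquad|\log(\hat p/p)|\ge c .
\]
\end{enumerate}}

\head{{\bf Remark 2.}} The slow rate is due to the algorithm. At a fixed threshold $(\mathcal S)$ implies $\bar F(y)=Cy^{-1/\xi}\{1+O(y^{-\epsilon'})\}$ for some $\epsilon'>0$, so the Hill estimator with a suitable sample fraction converges at a polynomial rate (Hall, 1982).

\medskip
The likelihood update can fail on both sides of $a=2/3$.

\head{{\bf Theorem 3}} {\it Consider $(\LL)$.
\begin{enumerate}
\item[i.] Let $a>2/3$ and assume $(\mathcal S)$ with $f$ the density of $\bar H_{(\xi,1)}$. This covers exact GPD data, and high thresholds for every distribution satisfying $(\mathcal H)$. Put
\[
r_a^*=\max\Big(\frac1a-\frac12,\ \frac1{\log4}\Big)<1 .
\]
In the GP version, $r_a-o_p(1)\le\hat\xi/\xi\le r_a^*+o_p(1)$. In the Pareto version $\hat\xi\to_pr_a^*\xi$, and a solution exists with probability tending to one if $r_a^*\xi$ is interior to $\Theta$. In both versions, for $b\ge1$,
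\[
\hat p/p=k^{-(1-\hat r)(b/\hat r-a)+o_p(1)}\to_p0 .
\]
\item[ii.] Let $a<2/3$. For each $\xi$ and $\Theta$ there are a density $f_k=f$ satisfying $(\mathcal S)$, with an exact GPD tail, and a constant $c>0$ such that with probability tending to one $|\hat\xi-\xi|\ge c$.
\end{enumerate}}

It remains to describe the bias and variance over high thresholds when the method is consistent. Let $U$ be the tail quantile function of the $X_i$ and $\psi$ the digamma function, and put
\[
\sigma^2=\int_0^\infty\{\log x-\psi(\lceil x\rceil)\}^2dx,\qquad c_0=\frac{\sqrt\pi}4(2\sqrt2-1).
\]
The indicator $\one$ equals $1$ under $(\LL)$ and $0$ under $(\RR)$.

\head{{\bf Theorem 4}} {\it Consider the Pareto version in the logarithmic regime over a high threshold, with $\xi$ interior to $\Theta$ and $k\le n^{1-c}$ for some $c>0$. Assume $(\mathcal H)$ and
\[
\mathbb P(X>x)=Cx^{-1/\xi}\{1+d\,x^{\rho/\xi}(1+o(1))\},\qquad d\ne0,
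\]
and put $\delta_k=d\,U(n/k)^{\rho/\xi}$. Then a solution exists with probability tending to one, and
\[
\Big(\frac{\hat\xi}\xi-1\Big)\log m=-\delta_k(1+o_p(1))+2\sigma\sqrt{\frac mk}\,(N_k+o_p(1))-\one\,2c_0(\log4-1)\frac{m^{3/2}}k(1+o_p(1)),
\]
where $N_k\to_d\mathcal N(0,1)$. If moreover $\sqrt{m/k}+\one\,m^{3/2}/k=O(|\delta_k|)$, then at $\hat\theta$
\begin{equation}\label{shape}
\sup_{0\le u\le1}\Big|\frac{\hat G^{(m)}(u)-u}{\delta_k}-u(u^{-\rho}-1)\Big|\to_p0 .
\end{equation}}

\head{{\bf Remark 3.}} The Hill estimator at the same $k$ has asymptotic bias $\xi\delta_k\rho/(1-\rho)$ and variance $\xi^2/k$. The transformation divides the second order bias by a factor of order $\log m$, and multiplies the variance by $4\sigma^2m/\log^2m$. Under $(\RR)$ the best choice of $k$ gives an error of order $n^{-|\rho|(1-a)/(1-a+2|\rho|)}/\log n$, which is polynomially larger than the order $n^{-|\rho|/(1+2|\rho|)}$ attained by the Hill estimator.

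The logarithmic gain is useful for another purpose. Since $\hat\xi-\xi=o_p(\delta_k)$ under the last condition of Theorem 4, the error in $\hat\xi$ does not distort the estimated second order term. This gives \eqref{shape}, a consistency property of the kind assumed in Theorem 1 of Beirlant et al. (2018), without any estimator of $\rho$.

\head{{\bf Remark 4.}} In the Pareto version of $(\RR)$ the iteration is $\gamma\mapsto\gamma\{1-\Psi_1(\gamma)\}$. Let $\Theta$ be an interval with $\xi$ in its interior. By \eqref{pos}, \eqref{master} and Lemma 1, $\sup_\Theta|\Psi_1|\to_p0$, and for each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $\Psi_1\,{\rm sign}(\gamma-\xi)\ge c/m$ whenever $|\gamma-\xi|\ge\varepsilon$. Hence the iterates from any starting value in $\Theta$ reach, and stay in, any given neighbourhood of $\xi$. On the other hand, a stopping rule with a fixed tolerance on the change in $\gamma$ will in large samples stop at once, next to the starting value. The theorems describe the algorithms when run to convergence.

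\section{Examples}

The following values are computed from the theorems.
\begin{itemize}
\item {\it A quadratic transformation.} Let $\bar F(y)=G((1+y)^{-1/\xi})$ with $G(u)=u(3-u)/2$, so that model $(\mathcal T)$ holds exactly with a polynomial $G$. For the Pareto version of $(\RR)$ one finds $A=3/2$ and $J_1=7/2-6\log(3/2)$, so $\lambda\approx0.711$. The relative error of $\hat\xi$ is asymptotically $0.34/\log m$. With $a=1/2$, tail probabilities $1/k$ and $1/k^2$ are overestimated in the limit by factors $1.41$ and $2.78$.

\item {\it The absolute Student distribution} with $\nu=1/\xi$ degrees of freedom, fitted on the whole sample by the GP version of $(\RR)$. At $\gamma=\xi$, the density $g$ is proportional to $f(y)(1+\tau y)^{1+\nu}$, where $u=\bar H_\theta(y)$. The logarithmic derivative in $y$ is
\[
(\nu+1)\frac{\tau\nu-y}{(1+\tau y)(\nu+y^2)},
\]
which changes sign once. By Theorem 2, for every $\nu$ and $a$ the error of $\hat\xi$ is of exact order $1/\log k$, and $\hat p/p$ stays away from $1$.

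\item {\it High thresholds with the GP version of $(\RR)$.} At $\gamma=\xi$ we have $g\propto\{1+(\tau-1)u^\xi\}^{-1-1/\xi}$, so $J_2$ has the sign of $\tau-1$. If $(\xi,1)$ is interior to $\Theta$, solutions exist with probability tending to one, and $\lambda=1$. Hence $\hat\xi-\xi=o_p(1/\log k)$ and $\hat p/p\to_p1$.

\item {\it High thresholds with $(\LL)$.} The Burr, Fr\'echet and Student distributions all satisfy $(\mathcal H)$. In the Pareto version the limit of $\hat\xi/\xi$ is the same for all of them:
\[
\begin{array}{c|ccccc}
a&(0,2/3)&0.70&0.75&0.80&[0.82,1)\\\hline
\lim\hat\xi/\xi&1&0.929&0.833&0.750&0.721
\end{array}
\]
For $a\le0.81$ and $a>2/3$ the GP version has the same limit, since then $r_a^*=r_a$.
\end{itemize}

\section{Conclusion}

The fixed points of the Bernstein algorithms are set by a balance between smoothing errors. For smooth heavy-tailed densities this balance makes the refit algorithm consistent, but at a fixed threshold it typically leaves a logarithmic bias, which extrapolation turns into a constant factor. It makes the likelihood algorithm inconsistent over high thresholds once $a>2/3$. In the Pareto version the consistent fits over high thresholds are well suited to estimating the shape of the second order term.

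We have not treated $\xi\le0$, densities which vanish or explode at the threshold, the case $a=2/3$ for $(\LL)$, degrees as large as $k/\log k$, data-driven degrees, or refits by probability weighted moments. Apart from Remark 4, we have not studied whether the iterations converge.

\section{Appendix}

{\it Notation.} The constants $c,C>0$ do not depend on $k$ or $\theta$, and $\Theta$ is slightly enlarged where needed. Over a high threshold we condition on $X_{n-k,n}$. From now on $G,g,A,s_i,\zeta_i$ are computed from $f_k$; in limits they become those computed from $f$. We drop the index $i$ when a formula holds for both components.

With $y=(u^{-\gamma}-1)/\tau$ we have $g(u)=\gamma\tau^{1/\xi}u^{r-1}\{1+(\tau-1)u^\gamma\}^{-1-1/\xi}e^{S_k(y)}$. Hence, for a new $\epsilon\in(0,1/4]$,
\begin{equation}\label{form}
g(u)=Au^{r-1}e^{\omega(u)},\qquad|u^j\omega^{(j)}(u)|\le C\delta u^\epsilon\quad(j=0,1,2).
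\end{equation}
Here $\delta=1$, except in the proof of Theorem 4, where we may take $\delta=|\delta_k|$. Put $\varrho(u)=|r-1|+\delta u^\epsilon$ and $\varrho_m=\varrho(1/m)$. Decreasing $\epsilon$ if necessary,
\begin{equation}\label{zeta}
|u^jg^{(j)}|\le C\varrho g\ \ (j=1,2),\qquad|u\zeta_1'-r|\le C\delta u^\epsilon,\qquad|u\zeta_2'|\le Cu^\epsilon .
\end{equation}
For $j/m<z\le(j+1)/m$ let $K(u,z)=m\binom{m-1}ju^j(1-u)^{m-1-j}$, and for a measure $P$ let $KP(u)=\int K(u,z)P(dz)$. The kernel integrates to $1$ in each argument, and $\hat g=K\hat G$. We write
\[
\tilde G=B_mG,\quad\tilde g=KG,\quad\Delta=\tilde G-G,\quad\tilde s=v'+v\tilde g'/\tilde g,\quad\bar u=\max(u,1/m),\quad\bar g=\bar u^{\,r-1}.
\]
The population counterpart of $\Psi$ is $\Psi^0=\int\tilde s\,dG$ under $(\LL)$ and $\Psi^0=\int v'(\tilde G)\,dG$ under $(\RR)$.

\head{{\it The smoothing error.}}\\
Let $p_j=G((j+1)/m)-G(j/m)$. Then $\tilde g(u)=\mathbb E\,mp_I$ with $I$ binomial $(m-1,u)$, and the derivatives of $\tilde g$ are binomial means of scaled differences of the $p_j$. By \eqref{form}, $mp_j\asymp((j+1)/m)^{r-1}$, and each difference gains a factor $1/(j+1)$. Since $\mathbb E((I+1)/m)^t\asymp\bar u^{\,t}$ for every real $t$,
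\begin{equation}\label{A1}
\tilde g\asymp\bar g,\qquad|\tilde g^{(j)}|\le C\bar g\,\bar u^{-j}\quad(j=1,2).
\end{equation}
For $u\le1/m$ the moments of $I$ are bounded, and $|mp_j/g(1/m)-1|\le C\varrho_m(j+1)^C$. Therefore
\begin{equation}\label{A2}
\tilde g=g(1/m)e^{O(\varrho_m)},\quad|\tilde g'|\le Cm\varrho_m\bar g,\quad\Big|\log\frac{\tilde g}g\Big|+\Big|\log\frac{\tilde G}G\Big|\le C\varrho_m\log\frac e{mu}\qquad(u\le1/m).
\end{equation}
For $u\ge1/m$ we use Taylor's formula and \eqref{zeta} on $[u/2,2u]$. The rescaled binomial variables have mean $u+O(1/m)$ and absolute moments about $u$ of order $(u/m)^{j/2}$. For $\tilde G$ the mean is exactly $u$ and the variance is $w/m$. Values outside $[u/2,2u]$ contribute a relative error $O(\varrho e^{-cmu})$, by Chernoff's bound and $|\log(g(x)/g(u))|\le C\varrho(x\vee u)|\log(x/u)|$. This gives
\begin{equation}\label{A3}
|\tilde g-g|\le\frac{C\varrho g}{mu},\quad|\tilde g'-g'|\le\frac{C\varrho g}{u\sqrt{mu}},\quad\Big|\Delta-\frac{wg'}{2m}\Big|\le\frac{C\varrho\,ug}{(mu)^{3/2}}\qquad(u\ge1/m).
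\end{equation}

\head{{\bf Lemma 1}} {\it Uniformly on $\Theta$, $|\Psi^0|\le Cm^{-(r\wedge1)}\log m$. Moreover, let $\theta_k\to\theta$, with corresponding ratios $r_k\to r$, and evaluate $\Psi^0$ at $\theta_k$.
\begin{enumerate}
\item[(a)] If $r<1$, then $\Psi_2^0=O(m^{-r_k})$ and eventually $\Psi_1^0\le-cm^{-r_k}$. Under $(\LL)$, even $\Psi_1^0\le-cm^{-r_k}\log m$.
\item[(b)] If $r=1$ and $m^{1-r_k}\to\infty$, then eventually $\Psi_1^0\le-cm^{-r_k}$.
\item[(c)] If $m^{1-r_k}\to\lambda\in[0,\infty)$, then $2m\Psi_1^0\to J_1(\theta)-A(\theta)\lambda$ and $2m\Psi_2^0\to J_2(\theta)$.
\end{enumerate}}

\noindent{\it Proof.} Let $\chi(x)=x-1-\log x\ge0$. We first write $\Psi_i^0=\int\zeta_i'\Delta\,du+E_i$. Under $(\LL)$, since $\int(vg)'du=0$, two integrations by parts give
\[
\Psi^0=\int vg\Big(\log\frac{\tilde g}g\Big)'du=-\int sg\log\frac{\tilde g}g\,du=\int s'\Delta\,du+\int sg\,\chi\Big(\frac{\tilde g}g\Big)du .
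\]
Under $(\RR)$ we have $\Psi^0=\int\{v'(\tilde G)-v'(G)\}dG$, so $E_1=-\int\chi(\tilde G/G)\,dG$. Also $|E_2|\le C|E_1|$, because $|x^\gamma-1-\gamma(x-1)|\le C(1\vee x)^\gamma\chi(x)$.

Let $r'=r\wedge\frac98$. On $(0,1/m)$ use \eqref{A2} and $\chi(x)\le C(1+x)\log^2x$. On $[1/m,1]$ use \eqref{A3} and $\varrho(u)\le\varrho_m(mu)^\epsilon$. As $|s_1|\le C\log(e/u)$ and $|s_2|\le C$, we obtain
\begin{equation}\label{det}
\begin{gathered}
2m\Psi_i^0=\int_{1/m}^1w\zeta_i'g'\,du+2mE_i+O(\varrho_mm^{1-r'}),\\
|E_1|\le C\varrho_m^2m^{-r'}\log m,\qquad|E_2|\le C\varrho_m^2m^{-r'}.
\end{gathered}
\end{equation}
This proves the uniform bound and the claim on $\Psi_2^0$ in (a). Furthermore $E_1\le Cm^{-2}$. Under $(\RR)$ this is clear. Under $(\LL)$ it holds because $s_1=1+(r+u\omega')\log u$ is negative on a fixed neighbourhood of $0$.

(a) On $(0,c/m)$ with $c$ small, both $\tilde g/g$ and $\tilde G/G$ are at most $1/2$. Hence $E_1\le-cm^{-r_k}\log m$ under $(\LL)$, and $E_1\le-cm^{-r_k}$ under $(\RR)$. Under $(\LL)$ the remaining terms are $O(m^{-r_k})$. Under $(\RR)$ note that $G$ is concave on a fixed interval $[0,u_0]$ and has a bounded second derivative on $[u_0/2,1]$. Thus $G(x)-G(u)-g(u)(x-u)\le C(x-u)^2$ for all $x$ and $u$, and so $\Delta\le Cw/m$. Since $0\le\zeta_1'\le C/u$, it follows that $\int\zeta_1'\Delta\,du\le C/m$.

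(b) and (c). Here $r\ge1$. By \eqref{zeta} and dominated convergence, $\int_{1/m}^1w\zeta_2'g'du\to J_2(\theta)$ and
\[
\int_{1/m}^1w\zeta_1'g'\,du+r_kg(1/m)=r_kg(1)+\int_{1/m}^1(w\zeta_1'-r_k)g'\,du\to J_1(\theta).
\]
The last expression also shows that $J_1$ is continuous on $\{r\ge1\}$. Now $g(1/m)\sim A(\theta)m^{1-r_k}$. In case (b) we have $\varrho_m\to0$, and the claim follows from $E_1\le Cm^{-2}$. In case (c) both $\varrho_mm^{1-r_k'}$ and $\varrho_m^2m^{1-r_k'}\log m$ tend to $0$. \hfill$\Box$

\head{{\it The stochastic error.}}\\
Following Erd\H{o}s et al. (2013), we write $X\prec x$ or $X=O_\prec(x)$ if, for all $\varepsilon,Q>0$ and all large $k$, $\mathbb P(|X|>k^\varepsilon x)\le k^{-Q}$ uniformly in the parameters. Such bounds survive unions over polynomially many events. They pass to moments when all moments of $X$ are polynomially bounded. Powers of $\log(e/u)$ are suppressed in these bounds, since $\max_j\log(e/Z_j)\prec1$ and $(0,k^{-Q})$ is negligible in all integrals for large $Q$.

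Define the functions
\[
M=(1+mw)^{1/2},\qquad h=M/m,\qquad\eta=(kh\bar g)^{-1/2}.
\]
At the point $u$, the smoother has bandwidth $h$, averages over about $M$ cells, and has relative noise $\eta$. We have $|v|\prec hM$. Because $a(r\vee1)\le1-c$ on $\Theta$,
\begin{equation}\label{eta}
\eta^2\le M\eta^2=\frac m{k\bar g}\le k^{-c},\quad\int\eta^2dG\le\frac{C\sqrt m}k,\quad\int M\eta^2dG\le\frac{Cm}k,\quad\int\frac{dG}{M^2}\prec m^{-(r\wedge1)}.
\end{equation}

Call $\{u:|u-z|\le h(z)\log^2k\}$ the window of $z$. By Bernstein's inequality for the binomial law, $K(u,z)$, $K(z,u)$ and their derivatives in the first argument are $O(k^{-Q})$ for every $Q$ outside the window. Inside it, $h$, $M$ and $\bar g$ vary by at most powers of $\log k$. Moreover $K\le C/h$ and
\begin{equation}\label{dK}
\partial_1K(u,z)=K(u,z)\,\frac{j-(m-1)u}{w(u)},\qquad\partial_1^lK\prec h^{-1-l}\quad(l=1,2).
\end{equation}
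Near the endpoints the last bound follows by writing the derivatives as differences. If $M(z)\ge\log^7k$, Stirling's formula and \eqref{dK} give, with $x=(u-z)/h(z)$ and $\varphi$ the standard normal density,
\begin{equation}\label{gauss}
K(u,z)=h^{-1}\{\varphi(x)+O_\prec(1/M)\},\qquad\partial_1K(u,z)=h^{-2}\{\varphi'(x)+O_\prec(1/M)\}.
\end{equation}
The same holds for $K(z,u)$ and $\partial_1K(z,u)$ with $-x$ in place of $x$.

Let $W=\hat G-G$ and $e=KW/\tilde g$, so that $\hat g=\tilde g(1+e)$. Bernstein's inequality, \eqref{A1} and union bounds over fine grids give, simultaneously for all intervals $V$ and all $u$,
\begin{equation}\label{good}
W(V)\prec\{G(V)/k\}^{1/2}+1/k,\qquad e^{(l)}(u)\prec h^{-l}\eta\quad(l=0,1,2).
\end{equation}
These bounds persist if $\hat G$ is replaced by any positive measure at total variation distance $O_\prec(1/k)$ from it.

The linear part of $\Psi$ will be $\int\phi\,dW$, where
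\[
(\LL):\ \phi(z)=\tilde s(z)-\int\frac{sg}{\tilde g}(u)K(u,z)\,du,\qquad(\RR):\ \phi(z)=v'(\tilde G(z))-\int v'(\tilde G(u))K(u,z)\,du .
\]
Let $\phi^*(z)=\log z-\int\log u\,K(u,z)\,du$. A function $\alpha$ with $u\alpha'(u)\prec1$ satisfies $\alpha(z)-\int\alpha(u)K(u,z)du\prec1/M$. Apply this to $s$ and $s_1-v_1'$ under $(\LL)$, and to $v'(\tilde G)$ and $\log(\tilde G/u)$ under $(\RR)$. Together with \eqref{A2} and \eqref{A3} this yields
\begin{equation}\label{phi}
\phi\prec1/M,\qquad\phi_1-\phi^*\prec\varrho(1)/M,\qquad\int\phi\,dW\prec(km^{r\wedge1})^{-1/2},
\end{equation}
the last by \eqref{eta} and Bernstein's inequality.

\head{{\bf Lemma 2}} {\it For each $\theta\in\Theta$, with bounds uniform in $\theta$,
\begin{align*}
(\LL):\quad\Psi_i&=\Psi_i^0+\int\phi_i\,dW+c_0\frac{\sqrt m}k\big\{D_i(\theta)+o(1)+O_\prec(k^{-c})\big\},\\
(\RR):\quad\Psi_i&=\Psi_i^0+\int\phi_i\,dW+O_\prec\big(k^{-1}+k^{-c}\varrho(1)\,m^{-(r\wedge1)}\big).
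\end{align*}}

\noindent{\it Proof for $(\RR)$.} Since $\int v'(\hat G^{(m)})\,d\hat G^{(m)}=v(1)-v(0)=0$, integration by parts gives
\[
\Psi=\int v''(\hat G^{(m)})\,\hat g\,(\Delta+B_mW-W)\,du,\qquad\text{and likewise}\qquad\Psi^0=\int v''(\tilde G)\,\tilde g\,\Delta\,du .
\]
Integrating $\tilde ge\prec\bar g\eta$ shows that $B_mW\prec\eta\tilde G$. Hence $v''(\hat G^{(m)})\hat g=v''(\tilde G)\tilde g+O_\prec(\eta/u)$. The main term contributes $\Psi^0+\int\phi\,dW$.

By \eqref{good}, $B_mW-W\prec h\bar g\eta$. Moreover $W=-G$ to the left of $\min_jZ_j$. As $h\bar g\eta^2=1/k$, we get $\int\eta u^{-1}|B_mW-W|\,du\prec1/k$. Finally $\int\eta u^{-1}|\Delta|\,du\prec k^{-c}\varrho(1)m^{-(r\wedge1)}$ by \eqref{A2}, \eqref{A3} and \eqref{eta}.

\head{{\it Proof for $(\LL)$.}} We have $\Psi=\int\tilde s\,d\hat G+\mathcal F(\hat G)$, where $\mathcal F(P)=\int v\,(\log(KP/\tilde g))'\,dP$.

\smallskip\noindent{\it Step 1: the influence of one observation.} Let $P$ be within total variation distance $O_\prec(1/k)$ of $\hat G$, and define $W$ and $e$ from $P$. The derivative of $\mathcal F$ at $P$ in the direction of a unit mass at $z$ is
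\[
I_P(z)=\frac{ve'}{1+e}(z)-\int\frac{sg\,K(u,z)}{\tilde g(1+e)}\,du+\int v\,\partial_u\frac{K(u,z)}{\tilde g(1+e)}\,dW(u),
\]
where the part of the integral against $G$ has been integrated by parts. By \eqref{good}, the first term equals
\[
\frac v{\tilde g}(z)\int\partial_1K(z,u)\,dW(u)+O_\prec(\eta+M\eta^2).
\]
The second term equals $\phi(z)-\tilde s(z)+O_\prec(\eta)$. The third term equals
\[
\int\frac v{\tilde g}(u)\,\partial_1K(u,z)\,dW(u)-\int\kappa\,dW,\qquad\kappa=\frac{v\tilde g'K}{\tilde g^2}+v\,\partial_u\frac{Ke}{\tilde g(1+e)} .
\]
On the window of $z$, the supremum and the total variation of $\kappa$ are $O_\prec((1+M\eta)/(h\bar g))$. Also $W(V)\prec h\bar g\eta$ for all subintervals $V$ of the window. Integration by parts gives $\int\kappa\,dW\prec\eta+M\eta^2$.

There remains $\int\Xi_z\,dW$, with the deterministic kernel
\[
\Xi_z(u)=\frac v{\tilde g}(z)\,\partial_1K(z,u)+\frac v{\tilde g}(u)\,\partial_1K(u,z).
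\]
Each summand is $O_\prec(M/(h\bar g))$, but we claim that $\Xi_z\prec1/(h\bar g)$. This is clear if $M(z)<\log^7k$. Otherwise $v/\tilde g$ varies by $O_\prec(h/\bar g)$ over the window, while $\partial_1K(z,u)+\partial_1K(u,z)\prec h^{-2}/M$ by \eqref{gauss}, because $\varphi'$ is odd. This proves the claim. Bernstein's inequality now gives $\int\Xi_z\,dW\prec\eta$. A fine grid in each cell makes this bound simultaneous in $z$. Altogether,
\begin{equation}\label{infl}
\tilde s(z)+I_P(z)=\phi(z)+O_\prec(\Phi(z)),\qquad\Phi=\eta+M\eta^2\le2,
\end{equation}
simultaneously for all $z$ and all such $P$.

\smallskip\noindent{\it Step 2: concentration.} Let $T=\Psi-\int\phi\,d\hat G$. By \eqref{dK}, $|\hat g'/\hat g|\le m/w$, so all moments of $T$ are polynomially bounded. Integrating \eqref{infl} along a segment of measures shows that replacing $Z_j$ by an independent copy $Z_j'$ changes $T$ by $O_\prec(\{\Phi(Z_j)+\Phi(Z_j')\}/k)$. Hence, for every $\varepsilon>0$, the Doob martingale differences of $T$ satisfy $|d_j|\le k^{\varepsilon-1}\{\Phi(Z_j)+\mathbb E\Phi(Z_1)\}$, up to remainders whose moments are $O(k^{-Q})$ for every $Q$.

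Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that for $t\ge2$
\[
\mathbb E\Big|\sum_jd_j\Big|^t\le C_t\Big\{\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid Z_1,\dots,Z_{j-1}]\Big)^{t/2}+\sum_j\mathbb E|d_j|^t\Big\}.
\]
By \eqref{eta}, $\int\Phi^2dG\le C(\sqrt m+k^{-c}m)/k$. Taking $t$ large, we obtain
\[
\Psi-\mathbb E\Psi-\int\phi\,dW=T-\mathbb ET\prec\Big(\frac1k\int\Phi^2dG\Big)^{1/2}+\frac1k\prec k^{-c}\frac{\sqrt m}k .
\]

\smallskip\noindent{\it Step 3: the mean.} We have $\mathbb E\Psi=\Psi^0+\mathbb E\mathcal F(\hat G)$. Let $l$ be smooth and bounded with bounded derivatives, and equal to $\log(1+x)$ for $|x|\le1/2$. By \eqref{good}, replacing $\log(1+e)$ by $l(e)$ changes the mean by $O(k^{-Q})$. Condition on $Z_1=z$ and write
\[
e=e_0+\beta,\qquad\beta(u)=\frac{K(u,z)}{k\tilde g(u)} .
\]
Then $e_0$ does not depend on $z$, $\mathbb Ee_0=-1/k$ and $\mathbb Ee_0'=0$. At $u=z$, \eqref{dK} gives $\partial_1K=K\,(z-\{mz\})/w$ almost everywhere, with $\{\cdot\}$ the fractional part. Thus $\beta\le C\eta^2$ and $v\beta'\prec\eta^2$ at $u=z$. With all functions evaluated at $u=z$, up to $O(k^{-Q})$,
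\[
\mathbb E\mathcal F(\hat G)=\int vg\,\mathbb E\,l(e_0)'\,dz+\int vg\,\mathbb E\big[e_0'\{l'(e_0+\beta)-l'(e_0)\}\big]dz+\int vg\,\beta'\,\mathbb E\,l'(e_0+\beta)\,dz .
\]

In the middle term the braces equal $-\beta+O(\beta|e_0|+\beta^2)$. Since $\mathbb Ee_0'=0$, this term is $O_\prec(\int M\eta^4dG)=o(\sqrt m/k)$.

The first term equals $-\int sg\,\mathbb E\,l(e_0)\,dz=\frac12\int sg\,\mathbb Ee_0^2\,dz+o(\sqrt m/k)$. By \eqref{gauss}, $g\,\mathbb Ee_0^2\sim(2\sqrt\pi\,kh)^{-1}$ locally uniformly in $(0,1)$. The bound $\mathbb Ee_0^2\le C\eta^2$ controls the endpoints. So the first term is
\[
\frac{\sqrt m}k\Big\{\frac1{4\sqrt\pi}\int s\,w^{-1/2}dz+o(1)\Big\}.
\]

In the last term $\mathbb E\,l'(e_0+\beta)=1+O_\prec(\eta)$ and $K(z,z)\sim(\sqrt{2\pi}\,h)^{-1}$, while $\{mz\}$ converges weakly to $1/2$. Up to $o(\sqrt m/k)$ this term is therefore
\[
\frac{\sqrt m}{k\sqrt{2\pi}}\int\frac v{\sqrt w}\Big(\frac{z-1/2}w-\frac{g'}g\Big)dz=-\frac{\sqrt m}{k\sqrt{2\pi}}\int s\,w^{-1/2}dz,
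\]
where we integrated by parts using $(w^{-1/2})'=(z-1/2)w^{-3/2}$.

The limits hold along every convergent sequence of parameters, hence uniformly. Since $\int s_iw^{-1/2}dz=-\pi D_i$ and $\pi\{(2\pi)^{-1/2}-(4\sqrt\pi)^{-1}\}=c_0$, the lemma follows. \hfill$\Box$

\head{{\it Uniformity in $\theta$.}}\\
Take a polynomially large grid in $\Theta$ with mesh $k^{-Q}$, where $Q$ is a large constant. Lemma 2 and \eqref{phi} hold simultaneously at all grid points. We claim that, simultaneously for all grid points $\theta'$,
\begin{equation}\label{grid}
\sup_{|\theta-\theta'|\le2k^{-Q}}|\Psi(\theta)-\Psi(\theta')|\prec1/k .
\end{equation}
Indeed, passing from $\theta'$ to $\theta$ changes $\log Z_j$ by at most $Ck^{-Q}|\log Z_j|$. The number of $Z_j(\theta')$ within $Ck^{-Q}$ of $\{1/m,\dots,(m-1)/m\}$ is binomial with mean $o(1)$, hence $O_\prec(1)$. Only these points can change cell.

Move these points first. Under $(\LL)$ this changes $\Psi$ by $O_\prec(1/k)$, by \eqref{infl} and \eqref{phi}. Under $(\RR)$ it changes $\hat G^{(m)}(u)\asymp u\bar g(u)$ by $O_\prec(\min(1,mu)/k)$, and so changes $\Psi$ by $O_\prec(k^{-1}\int\bar u^{-r}d\hat G)=O_\prec(1/k)$. Then move the other points and change $\gamma$ in $v_2$. Now the cell counts are fixed and $\hat g\ge c\bar g$, so $\Psi$ is Lipschitz in $\gamma$ and the $\log Z_j$, with a constant $k^C$ not depending on $Q$. This proves \eqref{grid}.

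Consequently there are events with probability tending to one on which every $\theta\in\Theta$ has a grid point $\theta_k$ within distance $k^{-Q}$ such that, uniformly,
\begin{equation}\label{master}
\Psi_i(\theta)=\Psi_i^0(\theta_k)+\one\,c_0\frac{\sqrt m}k\{D_i(\theta_k)+o(1)\}+o(m^{-(r_k\wedge1)}).
\end{equation}
If $\theta$ is a solution, then $\Psi(\theta_k)\prec1/k$ by \eqref{grid}, and \eqref{master} holds with $0$ on the left.

\head{{\it Proof of Theorem 1.}}\\
By compactness it suffices to consider a sequence of outcomes in the above events and of solutions, with grid points $\theta_k\to\theta$ and $m^{1-r_k}\to\lambda\in[0,\infty]$.

i. Here $\one\sqrt m/k=o(1/m)$, so $\Psi^0(\theta_k)=o(m^{-(r_k\wedge1)})$. Parts (a) and (b) of Lemma 1 exclude $\lambda=\infty$. Thus $r\ge1$, and part (c) gives $J_1=A\lambda$ and $J_2=0$. If $r>1$ then $\lambda=0$. Hence $\theta\in\ZZ$ and $\lambda=J_1/A$.

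For existence consider the box $|r-1|\le t/\log m$, $\tau_1\le\tau\le\tau_2$. By \eqref{master} and Lemma 1(c), uniformly on a slightly larger box,
\[
2m\Psi=\big(J_1(\xi,\tau)-A(\xi,\tau)m^{1-r},\ J_2(\xi,\tau)\big)+o(1).
\]
For large $t$, each component has opposite signs near the corresponding opposite faces. By the Poincar\'e--Miranda theorem (the intermediate value theorem in the Pareto version), every sufficiently fine mollification of $\Psi$ has a zero in the box. A limit point of these zeros is a solution.

ii. Here $\sqrt m/k\sim m^{-r_a}$. If $r>r_a$, then $\Psi^0=o(m^{-r_a})$ by Lemma 1, so $D_1=D_2=0$. If $r\le r_a$, the first equation and Lemma 1(a) give
\[
c\,m^{-r_k}\log m\le c_0m^{-r_a}\{D_1(\theta)+o(1)\}.
\]
This forces $r=r_a$, $D_1\ge0$ and $m^{-r_k}=o(m^{-r_a})$. Then $\Psi_2^0=o(m^{-r_a})$, and the second equation gives $D_2=0$. \hfill$\Box$

\head{{\it Tail probabilities.}}\\
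The first bound in \eqref{good} is simultaneous in $\theta$, because intervals for $Z$ are intervals for $Y$. Every cell has expected count at least $k^c$. Hence $\hat G^{(m)}/\tilde G\to_p1$ uniformly in $u$ and $\theta$. At $\hat\theta$, the point $u=\bar H_{\hat\theta}(y_k)$ satisfies $G(u)=p$, so $u=k^{-b/\hat r+o(1)}$. If $b/\hat r\ge a+c$, then \eqref{A2} yields
\begin{equation}\label{tail}
\hat p/p=(mu)^{1-\hat r}\exp\{O(\varrho_m)+o_p(1)\}.
\end{equation}

\head{{\it Proof of Theorem 2.}}\\
Here $\zeta_1'=g/G$. From $g=qG/u$ and $(G/u)'=(q-1)G/u^2$ one verifies that
\[
\frac{wgg'}G=\Big\{(1-u)\frac Gu\,\frac{q^2+1}2\Big\}'+\frac G{2u^2}\big\{(1-u)(q-1)^2(q+1)+u(q^2+1)\big\}.
\]
The expression being differentiated vanishes at $1$ and tends to $g(0)$ at $0$, both for $r=1$ and for $r>1$. Integration gives \eqref{pos}. So $\ZZ\subset\{\gamma=\xi\}$, and $J_1/A$ is bounded away from $0$ and $\infty$ on the compact set $\ZZ$. Parts i and ii now follow from Theorem 1 and \eqref{tail}.

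For iii, put $\alpha=wgg'/G$. At $\gamma=\xi$,
\[
J_1-A=\int\alpha\,du,\qquad J_2=-\xi(1+\xi)\int G^\xi\alpha\,du .
\]
If $g'$ does not change sign, then $J_1\ne A$. If it changes sign once, at $u_0$, then $\int\{G^\xi-G(u_0)^\xi\}\alpha\,du\ne0$, so $J_2=0$ implies $J_1\ne A$. Hence $|\log(J_1/A)|$ is bounded away from $0$ on $\ZZ$, and we conclude as before. \hfill$\Box$

\head{{\it Proof of Theorem 3.}}\\
i. Let $\ell=\log g$ for the limit density. Then
\[
1+u\ell'(u)=-\gamma+\frac{\gamma+r}{1+(\tau-1)u^\gamma},\qquad s_1=1+(1+u\ell')\log u,\qquad\int\mu\log u\,du=-\log4 .
\]
In the Pareto version $D_1=r\log4-1$, so the only possible point of $\ZZ$ is $r_a^*\xi$. By \eqref{master} and Lemma 1, for small $\varepsilon$ the function $\Psi_1$ is negative at $r=r_a^*-\varepsilon$ and positive at $r=r_a^*+\varepsilon$, with probability tending to one. This gives existence.

In the GP version let $\theta\in\ZZ$ with $r>r_a$, so that $D_1=D_2=0$. Integration by parts turns these equations into
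\[
\int v_i\,\mu\,(\mu'/\mu-\ell')\,du=0,\qquad i=1,2 .
\]
Suppose that $\tau\ge1$. Then $u\ell'$ is non-increasing, while $u\mu'/\mu=-\frac12+\frac u{2(1-u)}$ is strictly increasing. So $\mu'/\mu-\ell'$ has at most one zero. As $v_2>0$, it must change sign at some $u_0$. Since $v_1/v_2$ is strictly monotone, the combination of $v_1$ and $v_2$ which vanishes at $u_0$ gives a nonzero integral, a contradiction. Hence $\tau<1$. Then $1+u\ell'\ge r$, and $0=\int s_1\mu\,du\le1-r\log4$. Thus $r_a\le r\le r_a^*$ on $\ZZ$. The claim on $\hat p$ follows from \eqref{tail}.

ii. At $\gamma=\xi$, insert $s_1'=1/u+v_1'\ell'+v_1\ell''$ in the definition of $J_1$ and integrate $\ell'\ell''=\frac12(\ell'^2)'$ by parts. This gives
\[
J_1=1+\frac12\int u(1-u+u\log u)\,g\,\ell'^2\,du+\frac12\int u^2(1-u)\log(1/u)\,g\,\ell'^3\,du .
\]
Let $\Sigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Take
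\[
f(y)\propto(1+y)^{-1-1/\xi}\exp\Sigma((y-1)/t)
\]
with $t$ small. As $y$ decreases in $u$, the step contributes to $\ell'$ a negative term of order $1/t$, on an interval of length of order $t$ away from $0$ and $1$. Hence $J_1\le C/t-c/t^2<0$, uniformly for $(\xi,\tau)\in\Theta$. The compact set $\ZZ$ then contains no point with $\gamma=\xi$, and Theorem 1 applies. \hfill$\Box$

\head{{\it Proof of Theorem 4.}}\\
In the limit $g=ru^{r-1}$, and under both rules $\zeta_1'=r/u$ and $J_1=r$. By Theorem 1 a solution exists with probability tending to one, and $(\hat r-1)\log m\to_p0$. We pass to the corresponding grid point and put $x=(r-1)\log m$. Since $X_{n-k,n}/U(n/k)\to_p1$, condition \eqref{form} holds with $\delta=|\delta_k|\le k^{-c}$, and $A=r\{1-\delta_k+o(\delta_k)\}$.

By \eqref{zeta}, $u\zeta_1'=1+o(1)$ uniformly and $\int_{1/m}^1|g'|\,du\le C(|x|+\delta)$. So \eqref{det} gives
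\[
2m\Psi_1^0=\int_{1/m}^1(1-u)g'\,du+o(|x|+\delta)=1-g(1/m)+o(|x|+\delta)=x+\delta_k+o(|x|+\delta).
\]
Combining this with Lemma 2 and \eqref{grid},
\begin{equation}\label{last}
x+\delta_k+2m\int\phi_1\,dW+\one\,2c_0(\log4-1+o_p(1))\frac{m^{3/2}}k=o_p\Big(|x|+\delta+\sqrt{\frac mk}\Big).
\end{equation}
By \eqref{phi} it follows that $|x|\le k^{-c}$ with probability tending to one, for some $c>0$.

Consider the grid points with $|x|\le k^{-c}$, and take $c$ so small that also $\delta\le k^{-c}$. The variables $U_j=G(Z_j)$ are uniform and do not depend on $\gamma$, and $\log(Z_j/U_j)\prec k^{-c}$. By the formula for the logarithmic mean of a beta variable, $\phi^*(z)$ equals $\phi^\circ(mz)$ plus a constant, where
\[
\phi^\circ(t)=\log t-\psi(\lceil t\rceil),\qquad|\phi^\circ(t)|\le C/t\quad(t\ge1).
\]
We compare $\phi^\circ(mZ_1)$ with $\phi^\circ(mU_1)$ in mean square. The event $mU_1>k^{c/4}$ contributes $O_\prec(k^{-c/4}/m)$. Its complement has probability at most $k^{c/4}/m$, and there the difference is $O_\prec(k^{-c})$ unless $Z_1$ and $U_1$ lie in different cells. This last event, intersected with $mU_1\le k^{c/4}$, has probability $O_\prec(k^{-c/2}/m)$. By \eqref{phi} and \eqref{eta}, also $\int(\phi_1-\phi^*)^2dG\prec k^{-2c}/m$. Bernstein's inequality and a union bound over the grid now give, uniformly,
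\[
\int\phi_1\,dW=\frac1k\sum_{j=1}^k\{\phi^\circ(mU_j)-\mathbb E\phi^\circ(mU_1)\}+o_p\big((mk)^{-1/2}\big).
\]
The summands have variance $\sigma^2(1+o(1))/m$ and fourth moment $O(1/m)$. As $k/m\to\infty$, Lyapunov's theorem shows that the average equals $-\sigma N_k/\sqrt{mk}$ with $N_k\to_d\mathcal N(0,1)$. Substitution in \eqref{last} proves the expansion.

Under the additional condition, $\hat r-1=o_p(\delta_k)$ and $k^{-1/2}=o(\delta_k)$. The function $G$ at $\gamma$ is obtained from the one at $\xi$ by substituting $u^r$ for $u$, and $\sup_u|W(u)|=O_p(k^{-1/2})$ does not depend on $\gamma$. Hence, at $\hat\theta$ and uniformly in $u$,
\[
\hat G(u)=u+\delta_k\,u(u^{-\rho}-1)+o_p(\delta_k).
\]
The operator $B_m$ is a contraction in the supremum norm, preserves linear functions, and converges uniformly on continuous functions. This proves \eqref{shape}. \hfill$\Box$

\begin{thebibliography}{99}\small
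\bibitem{BCC} Babu, G.J., Canty, A.J. and Chaubey, Y.P. (2002). Application of Bernstein polynomials for smooth estimation of a distribution and density function. {\it J. Statist. Plann. Inference} 105, 377--392.
\bibitem{BJS} Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139, 2800--2815.
\bibitem{BMNV} Beirlant, J., Maribe, G., Naveau, P. and Verster, A. (2018). Bias reduced peaks over threshold tail estimation. arXiv:1810.01296. A revised version appeared in {\it REVSTAT} 20 (2022), 277--304.
\bibitem{CJ} Cattaneo, M.D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. {\it Econometrica} 86, 955--995.
\bibitem{EKY} Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. {\it Ann. Henri Poincar\'e} 14, 1837--1926.
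\bibitem{H} Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it J. Roy. Statist. Soc. B} 44, 37--42.
\bibitem{HH} Hall, P. and Heyde, C.C. (1980). {\it Martingale Limit Theory and Its Application.} Academic Press.
\bibitem{JHP} Janotti, E., Henriques-Rodrigues, L. and Pedroso de Lima, A.C. (2026). Long-term tail modeling in survival analysis via extended generalized Pareto distributions. arXiv:2609.28321.
\bibitem{N} Naveau, P., Huser, R., Ribereau, P. and Hannart, A. (2016). Modeling jointly low, moderate, and heavy rainfall intensities without a threshold selection. {\it Water Resour. Res.} 52, 2753--2769.
\bibitem{PT} Papastathopoulos, I. and Tawn, J.A. (2013). Extended generalised Pareto models for tail estimation. {\it J. Statist. Plann. Inference} 143, 131--143.
\bibitem{T} Tencaliec, P., Favre, A.-C., Naveau, P., Prieur, C. and Nicolet, G. (2020). Flexible semiparametric generalized Pareto modeling of the entire range of rainfall amount. {\it Environmetrics} 31, e2582.
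\bibitem{TJC} Tokdar, S.T., Jiang, S. and Cunningham, E.L. (2022). Heavy-tailed density estimation. arXiv:2211.09223.
\bibitem{V} Vitale, R.A. (1975). A Bernstein polynomial approach to density function estimation. In {\it Statistical Inference and Related Topics}, Vol. 2, 87--99. Academic Press.
\end{thebibliography}

\end{document}
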